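\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\hg}{\hat g}
\newcommand{\hH}{\hat H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Reg}{Regret}

\title{Convex Bandits with and without Movement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

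\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandit convex optimization over a $d$-dimensional convex
body. Our first result is a polynomial-time algorithm with expected regret
$O(d^{3/2}\sqrt{T}\log^2 T)$ for arbitrary bounded convex losses. This attains
the rate conjectured by Bubeck, Eldan and Lee. The best earlier bounds we know of
are $\tO(d^{5/2}\sqrt T)$, and $\tO(d^{7/2}\sqrt T)$ in polynomial time. The
sampling distribution of our algorithm changes slowly, and we use this to
determine the minimax regret when the learner pays for moving or, more generally,
when the losses have memory. If movement is charged at order $p\in[1,2]$ and the
losses are uniformly convex of order $q\in[2,\infty]$, the rate in $T$ is
$\tTh(T^{\frac{1+\gamma}{2+\gamma}})$, where $\gamma=1/p-1/q$. The same rates
hold for bandit control of a known stable linear system under adversarial
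disturbances. In particular, the minimax regret is $\tTh(T^{3/5})$ both for
(i)~smooth convex costs and (ii)~strongly convex Lipschitz costs.
\end{abstract}

\section{Introduction}

Bandit convex optimization is the basic model of learning over a continuous set
of actions with limited feedback. An adversary fixes convex functions
$\ell_1,\ldots,\ell_T$ from a convex body $K\subset\R^d$ to $[0,1]$. On round $t$
the learner picks $x_t\in K$ and is told the single number $\ell_t(x_t)$. Her
regret is the amount by which her expected total loss exceeds that of the best
point of $K$.

In many applications a change of action has consequences of its own. There may be
a fee that grows with the distance traveled, or the actions may drive a system
that takes time to settle. Koren, Livni and Mansour~\cite{KLM} characterized the
regret of multi-armed bandits with metric movement costs. They also found that,
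for Lipschitz losses on a space of dimension $d\ge1$, movement is free: the regret
is $\tTh(T^{\frac{d+1}{d+2}})$ whether or not it is charged. That rate is nearly
linear in high dimension, and the usual remedy is to assume convexity. Two
questions then arise. How well can one learn convex losses in high dimension, and
what does movement cost for such losses?

For the first question, Bubeck, Eldan and Lee~\cite{BEL} conjectured that regret
$\tO(d^{3/2}\sqrt T)$ is attainable and optimal. We prove that it is attainable,
in polynomial time, for every convex body and with no assumption on the losses
other than convexity and boundedness. We do not settle whether the exponent $3/2$
is optimal.

For the second question we give upper and lower bounds that match in $T$ up to
logarithmic factors. Suppose that a step of length $z$ costs $z^p$, and that on a
segment of length $z$ the loss dips below its chord by about $z^q$. Then the
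minimax regret is $\tTh(T^{\frac{1+\gamma}{2+\gamma}})$ with $\gamma=1/p-1/q$.
The result covers general losses with memory, where $p$ is the order of
smoothness, and so it determines the rate for bandit linear control. The four
standard cases are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & convex ($q=\infty$) & strongly convex ($q=2$)\\
\midrule
Lipschitz ($p=1$) & $T^{2/3}$ & $T^{3/5}$\\
smooth ($p=2$) & $T^{3/5}$ & $T^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The exponents $2/3$ and $1/2$ follow from earlier work. To our knowledge both
occurrences of $3/5$ are new, as upper bounds and as lower bounds.

Our algorithm is an online Newton method with Gaussian sampling. The usual
analysis of such a method needs the comparator to stay in a shrinking ellipsoid,
which an adversary can prevent. We use instead a lower bound on the loss that
holds everywhere and grows linearly far from the sampling region. We pair it with
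a potential that also grows linearly, and with a simple rule for widening the
Gaussian. No restart test is needed. Like the Slowly Moving Bandit algorithm
of~\cite{KLM0,KLM}, the resulting method changes its sampling distribution slowly.
To control movement, we glide between its samples on a random schedule that is
symmetric under time reversal.

\subsection{Related Work}

The first bounds for convex bandits were of order $T^{3/4}$~\cite{Kleinberg,FKM}.
Regret $\tO(\sqrt T)$ was obtained in one dimension in~\cite{BDKP}, and in general
in~\cite{BE,HL}. The kernel method of~\cite{BEL} has regret $\tO(d^{9.5}\sqrt T)$
and was the first such method to run in polynomial time.
Lattimore~\cite{Lattimore} proved $\tO(d^{5/2}\sqrt T)$ by a minimax argument that
gives no efficient algorithm. Linear losses already force regret
$\Omega(d\sqrt T)$~\cite{DHK}.

The work closest to ours is on Newton methods. Lattimore and Gy\"orgy~\cite{LG}
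obtained a leading term of $\tO(d^{3/2}\sqrt T)$ for unconstrained
\emph{stochastic} problems. Fokkema, van der Hoeven, Lattimore and
Mayo~\cite{FHLM} handled constraints and obtained $\tO(d^{7/2}\sqrt T)$ against an
adversary. We take our gradient and Hessian estimates and the Newton update from
these two papers, and Lemma~\ref{lem:minorant} is a global version of their local
quadratic surrogate. The idea that negative regret can pay for renewed exploration
underlies the restarts in~\cite{HL,BEL,SRN,FHLM}. Our widening step is a different
use of that idea.

With finitely many actions and unit switching costs, the regret is
$\tTh(T^{2/3})$. The upper bound is by mini-batching~\cite{ADT}. The lower bound
is due to Dekel, Ding, Koren and Peres~\cite{DDKP}, whose multi-scale random walk
we use in our own lower bound. General metrics were treated in~\cite{KLM0,KLM}.
More recently, Gan~\cite{Gan} found the exact logarithmic factor for unit costs,
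and Cesa-Bianchi et al.~\cite{CCCEFK} treated all feedback graphs.

Convex losses with memory were studied under full information in~\cite{AHM}.
Agarwal et al.~\cite{ABHKS} reduced online linear control to that problem, and we
use their reduction. Under bandit feedback, Gradu, Hallman and Hazan~\cite{GHH}
proved $\tO(T^{3/4})$ for Lipschitz convex costs; mini-batching the algorithm
of~\cite{BEL} improves this to $\tO(T^{2/3})$. Cassel and Koren~\cite{CK} proved
$\tO(T^{2/3})$ for smooth convex costs. Regret $\tO(\sqrt T)$ for costs that are
both smooth and strongly convex was established, under various assumptions on the
costs and disturbances, in~\cite{CK,SNH,SSNH,SL}.

A lower bound of $\tOm(T^{2/3})$ for smooth quadratic losses with memory is stated
in~\cite{SSNH}. Theorem~\ref{thm:upper} rules out such a bound in the model
considered here, with bounded losses, an oblivious adversary, and fixed dimension
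and memory. The reason is that, under a quadratic charge, a unit move spread over
$B$ rounds costs only $1/B$.

\section{Problem Setup and Background}

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball,
$\|v\|_M^2=v^\top Mv$, and $\TV$ for total variation distance. The letter $C$
denotes a universal constant that may change from line to line.

\subsection{Convex Bandits with Movement Costs}

Let $K\subset\R^d$ be a convex body, $m\ge0$ an integer, and $T\ge2$. An oblivious
adversary fixes functions $F_t:K^{m+1}\to[0,1]$ such that each
$\ell_t(x)=F_t(x,\ldots,x)$ is convex. On round $t$ the learner plays $x_t\in K$,
then pays and observes $F_t(x_t,\ldots,x_{t-m})$, where $x_s=x_1$ for $s\le0$. Her
regret is
\[
\Reg=\E\sum_{t=1}^T F_t(x_t,\ldots,x_{t-m})-\inf_{x\in K}\sum_{t=1}^T\ell_t(x).
\]
The case $m=0$ is ordinary bandit convex optimization.

Distances are measured by seminorms $\|\cdot\|_t$ under which $K$ has diameter at
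most $1$. They are fixed in advance, and the learner need not know them. Their
dependence on $t$ is used only in the application to control.

\begin{definition}[Movement order]
For $1\le i\le m+1$, let $F_t^i(x,y)=F_t(x,\ldots,x,y,\ldots,y)$ with $i$ copies
of $x$. The losses have \emph{movement order} $p\in[1,2]$, with constant $\beta$,
if for all $t,i$ and $x,y\in K$,
\begin{equation}\label{eq:move}
F_t^i(x,y)+F_t^i(y,x)-\ell_t(x)-\ell_t(y)
\le\frac{2\beta}{m+1}\sum_{s=t-m}^t\|x-y\|_s^p .
\end{equation}
\end{definition}

The basic example is an explicit movement cost,
$F_t=\frac12(f_t(x_t)+\|x_t-x_{t-1}\|^p)$. For $p=1$ this is the model
of~\cite{KLM} with convex losses. The left side of~\eqref{eq:move} is a mixed
second difference. Hence Lipschitz functions $F_t$ have movement order $1$, and
functions with a $(p-1)$-H\"older gradient have movement order $p$.

\begin{definition}[Curvature order]
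The losses have \emph{curvature order} $q\in[2,\infty)$, with constant $\alpha>0$,
if for all $t$, all $x,y\in K$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:curv}
\ell_t((1-\lambda)x+\lambda y)\le(1-\lambda)\ell_t(x)+\lambda\ell_t(y)
-\alpha\lambda(1-\lambda)\|x-y\|_t^q .
\end{equation}
Order $q=\infty$ means plain convexity, and all $q$-th powers are then read as $0$.
\end{definition}

\begin{definition}[Drift]
For an algorithm that plays $n$ rounds, let $\nu_k$ be the conditional law of its
$k$-th action given its history after $k-1$ rounds, including the randomness used
so far. Its \emph{drift} is $\E\sum_{k<n}\TV(\nu_k,\nu_{k+1})$.
\end{definition}

An affine change of coordinates ensures
$d^{-2}\mathbb B\subseteq K\subseteq\mathbb B$ (John's theorem gives more), and we
assume that $K$ is given in this position. Running times count arithmetic
operations, random samples and Euclidean projections onto $K$.

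\subsection{Basic Facts on Gaussian Smoothing}

Let $M\succ0$, $\Sigma=M^{-1}$ and $\xi\sim N(0,I)$. For a Lipschitz function
$F:\R^d\to\R$, put $X=z+\Sigma^{1/2}\xi$ and $\bar F(z)=\E F(X)$. Gaussian
integration by parts gives
\begin{equation}\label{eq:stein}
\begin{aligned}
\nabla\bar F(z)&=\E\nabla F(X)=\E[F(X)M^{1/2}\xi],\\
\nabla^2\bar F(z)&=\E[\nabla F(X)\,\xi^\top M^{1/2}]
=\E[F(X)M^{1/2}(\xi\xi^\top-I)M^{1/2}].
\end{aligned}
\end{equation}
If $\E|\nabla F(X)|^2\le G^2$, then by Cauchy--Schwarz the matrix
$H=\nabla^2\bar F(z)$ satisfies, for all $w$,
\begin{equation}\label{eq:hess}
|w^\top Hw|\le G|w|\,\|w\|_M,\qquad
|\tr(\Sigma H)|\le G\sqrt{\tr\Sigma},\qquad
|\tr H|\le G\sqrt{\tr M}.
\end{equation}

\section{Main Results}

\subsection{Convex Bandits}

We begin with the case $m=0$. We call the horizon $n$ here, since this algorithm
will later be run on a subset of the $T$ rounds.

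\begin{theorem}\label{thm:bco}
For every convex body $K\subset\R^d$ and every $n\ge2$ there is an algorithm, with
expected running time polynomial in $d$ and $n$, such that for all convex
$\ell_1,\ldots,\ell_n:K\to[0,1]$,
\[
\Reg=O\big(d^{3/2}\sqrt n\,\log^2n\big),
\]
and the drift is $O(d\sqrt{n\log n})$. The same holds if the feedback on round $k$
is any random variable in $[0,1]$ with conditional mean $\ell_k(x_k)$.
\end{theorem}

The implied constants are universal. The polynomial in the running time has large
degree, and we have not tried to reduce it.

\subsection{Movement Costs and Memory}

Fix $1\le p\le2\le q\le\infty$ and let $\gamma=1/p-1/q$.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a polynomial-time algorithm that, given $m,T,p,q,\alpha,\beta$,
guarantees for all losses of movement order $p$ and curvature order $q$ that
\[
\Reg=\tO\Big(\big(d^3(m+1)\big)^{\frac1{2+\gamma}}\;T^{\frac{1+\gamma}{2+\gamma}}\Big).
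\]
The hidden factor is polynomial in $\log T$, $\beta$ and, if $q<\infty$, $1/\alpha$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $K=[-1,1]$ and $m=1$. There are $\alpha,\beta,c>0$, depending only on $p$ and
$q$, such that for every algorithm some losses of movement order $p$ and curvature
order $q$ give
\[
\Reg\ge c\,T^{\frac{1+\gamma}{2+\gamma}}\,(\log T)^{-\frac3{2+\gamma}} .
\]
These losses are sums of a convex function of $x_t$ and a fixed multiple of
$|x_t-x_{t-1}|^p$.
\end{theorem}

Thus, in contrast with the Lipschitz setting of~\cite{KLM}, movement raises the
exponent of the regret in every case except $p=q=2$.

\subsection{Linear Control}

Consider a known system $z_{t+1}=\mathbf Az_t+\mathbf Bu_t+w_t$ with $z_1=0$, where
$\mathbf A$ has spectral radius less than $1$. An oblivious adversary chooses
disturbances with $|w_t|\le1$ and convex costs $c_t$; we set $w_t=0$ for $t\le0$.
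The learner sees $z_t$, chooses $u_t$, and observes only the number $c_t(z_t,u_t)$.
She competes with the total cost of the best \emph{disturbance-action policy}
\[
u_t(\Theta)=\sum_{i=1}^m\Theta^{[i]}w_{t-i},
\qquad \sum_{i=1}^m\|\Theta^{[i]}\|_{\rm op}\le R_0 .
\]
Here $R_0\ge1$ is a constant and $m$ is a sufficiently large constant multiple of
$\log T$. For suitable $R_0$, this standard class approximates the strongly stable
linear controllers~\cite{ABHKS}.

Fix a ball containing all pairs $(z,u)$ that can arise from controls of norm at
most $R_0$. The costs are of \emph{type $(p,q)$} if, on this ball and with uniform
constants, they are bounded and Lipschitz, have a $(p-1)$-H\"older gradient when
$p>1$, and satisfy~\eqref{eq:curv} in the Euclidean norm.

\begin{theorem}\label{thm:control}
For costs of type $(p,q)$, a polynomial-time algorithm has regret
$\tO(T^{\frac{1+\gamma}{2+\gamma}})$, with constants depending on the system, on
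$R_0$ and on the constants of the costs. Conversely, there is a system with a
two-dimensional state and a scalar control on which every algorithm has regret
$\tOm(T^{\frac{1+\gamma}{2+\gamma}})$ for some costs of type $(p,q)$, even against
linear controllers.
\end{theorem}

\section{Algorithms}

We first describe the algorithm of Theorem~\ref{thm:bco}. We then convert any
algorithm with low regret and low drift into one that moves little, and finally
apply the result to control.

\subsection{No Memory: The Slowly-Moving Newton Algorithm}

Let $K_1=(1-1/n)K$ and $K_2=(1-2/n)K$, and set
\begin{equation}\label{eq:par}
L=15\ln n,\quad \delta=\frac1{4\sqrt L},\quad r=\frac{2560\sqrt d}{\delta},\quad
\rho=160\sqrt d\,r,\quad \eta=\sqrt{\frac dn},\quad \kappa=\frac{4\eta}{r^2}.
\end{equation}
We assume that $n\ge C_0d^3L^4$ for a large universal constant $C_0$. Otherwise,
playing a fixed point already satisfies Theorem~\ref{thm:bco}.

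The Slowly-Moving Newton (SMN) algorithm samples from a Gaussian $N(\mu,M^{-1})$
and accumulates its gradient steps in a vector $\theta$. When $\theta$ becomes
large, the algorithm \emph{recoils}: it moves $\mu$ back, widens the Gaussian, and
clears $\theta$. Between rounds it takes \emph{virtual} steps on a known penalty
that vanishes on $K_2$. These steps require no feedback, and they make samples
outside $K_1$ rare.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: SMN.}\quad Initialize $\mu=\theta=0$ and $M=I$.\\
Repeat the following step until $n$ rounds have been played.
\begin{enumerate}[nosep,label=(\arabic*)]
\item Draw $\xi\sim N(0,I)$. Let $X=\mu+M^{-1/2}\xi$ and
$\sigma=1+|\mu|+\sqrt{\tr M^{-1}}$.
\item With probability $n^{-10}$, independently, the step is \emph{real}: play the
projection of $X$ onto $K_1$, and let $Y$ be the feedback if $\sigma\le10$ and
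$Y=0$ if not.\\
Otherwise the step is \emph{virtual}: let $Y=\min\{1,\dist(X,K_2)/(L\sigma)\}$.
\item Let $\hg=Y\one{|\xi|\le r}M^{1/2}\xi$ and
$\hH=YM^{1/2}(\xi\xi^\top-I)M^{1/2}$.
\item Update, in this order:
\[
M\leftarrow M+\kappa\hH,\qquad \mu\leftarrow\mu-\eta M^{-1}\hg,\qquad
\theta\leftarrow\theta-\eta\hg .
\]
\item If $s=\|\theta\|_{M^{-1}}$ exceeds $r$, recoil, in this order:
\[
\mu\leftarrow\mu-M^{-1}\theta,\qquad
M\leftarrow\Big(1-\frac1{16d}\Big)M-\frac{\theta\theta^\top}{16s^2},\qquad
\theta\leftarrow0 .
\]
\end{enumerate}
\end{minipage}}
\end{center}

The analysis rests on three lemmas, proved in Appendix~\ref{app:smn}. The first
bounds a convex function from below, at every point, in terms of quantities that
$\hg$ and $\hH$ estimate.

\begin{lemma}\label{lem:minorant}
Let $f:\R^d\to\R$ be convex and $G$-Lipschitz, and let $g=\nabla\bar f(\mu)$ and
$H=\nabla^2\bar f(\mu)$. For any $x\in\R^d$, with $y=x-\mu$ and
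$\lambda=\min\{1,\delta/\|y\|_M\}$,
\[
f(x)\ge\bar f(\mu)+\ip gy+\frac\lambda4\,y^\top Hy-2\tr(\Sigma H)
-e^{-L}G\big(|y|+\sqrt{\tr\Sigma}\big).
\]
\end{lemma}

The curvature term grows only linearly in $y$, so it cannot pay for the growth of
the usual potential $\|y\|_M^2$. It can pay for the growth of a cone. Fix a
comparator $x\in K_2$, let $c=\mu-M^{-1}\theta$, and define
\begin{equation}\label{eq:psi}
\Psi=\rho\sqrt{r^2+\|x-c\|_M^2}-\ip\theta{x-c}+\tfrac12\|\theta\|_{M^{-1}}^2
-r^2\ln\det M .
\end{equation}
A cone dominates the linear term only while $\theta$ is small, which is why the
algorithm recoils. Clearing $\theta$ releases the term
$\frac12\|\theta\|^2_{M^{-1}}$, and this pays for the widening.

\begin{lemma}\label{lem:recoil}
At the start of every step, $M\succ0$ and $\|\theta\|_{M^{-1}}\le r$. Line~(4)
increases $\|\theta\|_{M^{-1}}$ by at most $3\eta rY$. Line~(5) does not increase
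$\Psi$.
\end{lemma}

\begin{lemma}\label{lem:step}
Condition on the past and on the type of the current step. Suppose that
$\E[Y\mid X]=F(X)$, where $F$ is $G$-Lipschitz. Let $f$ be convex and
$G$-Lipschitz, and let $\eps=\Pr[F(X)\ne f(X)]$. Then the change $\Delta\Psi$ in
this step satisfies
\[
\E\Delta\Psi\le\eta\big(f(x)-\E f(X)\big)
+C\eta^2d\min\{1,\,L^2\E Y+e^{-L}\}
+C\eta rG\sigma\big(\sqrt\eps+e^{-L}\big).
\]
\end{lemma}

In expectation the potential can fall by at most $O(r^2dL)=O(d^2L^2)$. The regret
is therefore $O(d^2L^2/\eta+\eta dn)$, which is the bound of
Theorem~\ref{thm:bco}. The full argument is in Appendix~\ref{app:regret}.

\subsection{Losses with Memory}

Split time into $J=\lceil T/b\rceil$ blocks of $b=m+1$ rounds. The learner plays a
single point $Z_j$ throughout block $j$. She travels along straight lines between
the actions of a base algorithm, and pauses at each of them long enough to observe
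its loss with no effect of memory.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 2: Gliding.}\quad Input: an integer $B\ge2$, and a base algorithm
with horizon $n=\lceil J/B\rceil+2$, whose actions we denote by $a_1,a_2,\ldots$
\begin{enumerate}[nosep,label=(\arabic*)]
\item Draw independent uniform labels $U_j\in[0,1]$ for $j\in\mathbb Z$, as needed.
Call $j$ a \emph{stop} if $U_j=\max_{|i-j|\le B}U_i$. Let $s_1<s_2<\cdots$ be the
stops that are at least $2$.
\item Play $Z_j=a_1$ for $j<s_1$. For $s_k\le j<s_{k+1}$, play
\[
Z_j=a_k+\frac{j-s_k}{s_{k+1}-s_k-1}\,(a_{k+1}-a_k).
\]
\item At the end of block $s_k$, give the base algorithm the average loss observed
in that block, and obtain $a_{k+1}$.
\end{enumerate}
\end{minipage}}
\end{center}

If the $a_k$ were independent and identically distributed, the pair
$(Z_{j-1},Z_j)$ would be exchangeable. The first-order effect of memory would then
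cancel in expectation, leaving only the quantity in~\eqref{eq:move}. Low drift
makes this nearly true. Moreover, the learner spends most of her time in the
interior of segments, where she gains from~\eqref{eq:curv}. The next lemma, proved
in Appendix~\ref{app:glide}, accounts for both effects.

\begin{lemma}\label{lem:glide}
Suppose that the base algorithm has regret and drift at most $R\ge1$ on every
sequence of convex losses with values in $[0,1]$. Then Algorithm~2 satisfies
\[
\Reg\le Cb\,(B\log T+\beta)\,R
+T\max_{0\le z\le1}\Big(\frac{2\beta z^p}{B^p}-\frac{\alpha z^q}{12}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps=(d^3b/T)^{1/(2+\gamma)}$. We must show that $\Reg=\tO(\eps T)$, so we may
assume $\eps\le1$. We may also assume $\alpha\le1$, and take $\alpha=1$ when
$q=\infty$. Set
\[
B=\big\lceil\max\{2,(24\beta/\alpha)^{1/p}\}\,\eps^{-\gamma}\big\rceil .
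\]
Since $p\gamma=1-p/q$, the weighted AM--GM inequality gives, for $z\in[0,1]$,
\[
\frac{2\beta z^p}{B^p}\le\frac\alpha{12}z^p\eps^{1-p/q}\le\frac\alpha{12}(z^q+\eps).
\]
So the second term in Lemma~\ref{lem:glide} is at most $\eps T$. With SMN as the
base algorithm, the first term is $\tO(d^{3/2}(\sqrt{bBT}+bB))$. This is
$\tO(\eps T)$, because $d^3b=\eps^{2+\gamma}T$ and $B=\tO(\eps^{-\gamma})$.
\end{proof}

\subsection{Linear Control}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:control}]
Rescale the costs to lie in $[0,1]$ on the ball. Let $K$ be the set of policies,
which has dimension $O(\log T)$. The learner recovers the disturbances from the
states, so on round $t$ she can choose $\Theta_t\in K$ and apply $u_t(\Theta_t)$.
Following~\cite{ABHKS}, define
\[
F_t(\Theta_t,\ldots,\Theta_{t-m})=c_t\Big(\sum_{i\ge1}\mathbf A^{i-1}w_{t-i}
+\sum_{i=1}^m\mathbf A^{i-1}\mathbf B\,u_{t-i}(\Theta_{t-i}),\ u_t(\Theta_t)\Big).
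\]
These functions are convex and fixed in advance. Since $\|\mathbf A^i\|$ decays
geometrically, they are within $T^{-3}$ of the true costs, both for the learner
and for every fixed policy.

Let $\|\Theta\|_t=|u_t(\Theta)|/(2R_0)$. The control $u_t(\Theta)$ is one of the
arguments of $c_t$, so~\eqref{eq:curv} holds with $\alpha=\Omega(1)$. Replacing
$\Theta$ by $\Theta'$ in any set of arguments of $F_t$ moves the argument of $c_t$
by $O(\max_{t-m\le s\le t}\|\Theta-\Theta'\|_s)$. The mixed second difference is
therefore $O(\max_s\|\Theta-\Theta'\|_s^p)$, and~\eqref{eq:move} holds with
$\beta=O(m)$.

Run Algorithm~2, but give SMN a Bernoulli variable whose mean is the observed
average. Theorem~\ref{thm:bco} allows such feedback, and the proof of
Lemma~\ref{lem:glide} is unchanged. The runs on the true costs and on the $F_t$ can
then be coupled to coincide with probability at least $1-T^{-2}$. Now apply
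Theorem~\ref{thm:upper}.
\end{proof}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:glide}}\label{app:glide}

Extend the game beyond round $T$ with zero losses and zero seminorms. Let $I_j$ be
the set of rounds in block $j$, and let $\phi_j=\frac1b\sum_{t\in I_j}\ell_t$. For a
distribution $\pi$, write $\phi_j(\pi)=\int\phi_j\,d\pi$.

Since $Z_{s_k-1}=Z_{s_k}=a_k$, the $k$-th feedback is exactly $\phi_{s_k}(a_k)$.
Given the labels, the base algorithm thus faces a fixed sequence of convex losses,
and its guarantees apply. In particular, $v_k=\TV(\nu_k,\nu_{k+1})$ satisfies
$\E\sum_{k<n} v_k\le R$.

Stops are more than $B$ apart, and each index is a stop with probability
$1/(2B+1)$. So $B$ consecutive indices contain a stop with probability at least
$1/3$. These events are independent for stretches separated by $2B$ indices. Let
$W=B\lceil10\ln T+5\rceil$. Then any interval $(j-W+2B,\,j]$ contains a stop with
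probability at least $1-1/T$.

The first $W+1$ blocks contribute at most $b(W+1)$ to the regret. In what follows,
$j$ ranges over $W+2,\ldots,J$. Let $k(j)$ be the index of the first stop after
$j-W$, and put
\[
\pi_j=\nu_{k(j)},\qquad e_j=\sum_k v_k\one{j-W<s_k\le j}.
\]
The distribution $\pi_j$ is independent of the labels $U_i$ with $i>j-W+B$. Each
$v_k$ appears in at most $W$ of the $e_j$, and at most $W/B+1$ of those $j$ are
stops. Hence
\begin{equation}\label{eq:err}
\E\sum_je_j\le WR,\qquad \E\sum_j\one{j\text{ is a stop}}\,e_j\le(W/B+1)R .
\end{equation}

\paragraph{The distributions $\pi_j$ have low regret.}
If $j=s_k$, then $Z_j$ is drawn from $\nu_k$, and $\TV(\nu_k,\pi_j)\le e_j$. The
event that $j$ is a stop is independent of $\pi_j$. So for any $x\in K$,
\[
\frac{\E\phi_j(\pi_j)-\phi_j(x)}{2B+1}
\le\E\big[\one{j\text{ is a stop}}\big(\phi_j(Z_j)-\phi_j(x)+e_j\big)\big].
\]
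Sum over $j$, and apply the regret bound of the base algorithm and~\eqref{eq:err}.
The omitted blocks contain at most $W/B+2$ stops, so
\begin{equation}\label{eq:pi}
\sum_j\big(\E\phi_j(\pi_j)-\phi_j(x)\big)\le CWR .
\end{equation}

\paragraph{Comparison with a reversible process.}
Fix $j$. Let $U'$ agree with $U$ above $j-W+B$ and be freshly drawn elsewhere. Then
$U'$ is independent of $\pi_j$ and has the same stops as $U$ above $j-W+2B$. Let
$s\le j<s'$ be the consecutive stops of $U'$ around $j$, and let $g=s'-s-1\ge B$.
Draw $a,a'$ independently from $\pi_j$. If $s=j$, set $Z'_{j-1}=Z'_j=a$. Otherwise
set $Z'_i=a+\frac{i-s}g(a'-a)$ for $i=j-1,j$.

Except with probability $1/T$, we have $(s,s')=(s_k,s_{k+1})$ for some $k\ge k(j)$.
In that case $(Z_{j-1},Z_j)$ is given by the same formulas with $(a_k,a_{k+1})$ in
place of $(a,a')$, and both $\nu_k$ and $\nu_{k+1}$ are within $e_j$ of $\pi_j$.
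Condition on the labels, and replace first $a_{k+1}$ and then $a_k$ by a draw from
$\pi_j$. This shows that the laws of $(Z_{j-1},Z_j)$ and $(Z'_{j-1},Z'_j)$ are
within $2\E e_j+1/T$ in total variation.

The pair $(Z'_{j-1},Z'_j)$ has three properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item It is exchangeable. If $s=j$, its entries are equal. If not, reflecting the
labels by $i\mapsto2j-i$ and swapping $a$ with $a'$ swaps its entries.
\item In every seminorm, $\|Z'_j-Z'_{j-1}\|\le\|a-a'\|/B$.
\item $Z'_j=(1-\lambda)a+\lambda a'$, where $\lambda$ is independent of $(a,a')$. By
stationarity, $\lambda$ is uniform on $\{0,1/g,\ldots,1\}$ given $g$. So
$\E[\lambda(1-\lambda)\mid g]=\frac{g-1}{6g}\ge\frac1{12}$.
\end{enumerate}

If $t$ is the $i$-th round of block $j$, the learner pays $F_t^i(Z_j,Z_{j-1})$. By
(i), (ii) and~\eqref{eq:move},
\[
\E F_t^i(Z'_j,Z'_{j-1})\le\E\ell_t(Z'_j)
+\frac\beta{bB^p}\sum_{t'=t-m}^t\E\|a-a'\|_{t'}^p .
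\]
Bound $\E\ell_t(Z_j')$ by (iii) and~\eqref{eq:curv}, and sum over $t\in I_j$. The
expected cost of block $j$ is then at most
\[
b\,\E\phi_j(\pi_j)-\frac\alpha{12}\sum_{t\in I_j}\E\|a-a'\|_t^q
+\frac\beta{B^p}\sum_{t\in I_{j-1}\cup I_j}\E\|a-a'\|_t^p
+b\Big(2\E e_j+\frac1T\Big).
\]

In the terms with $t\in I_{j-1}$, replace $a,a'$ by draws from $\pi_{j-1}$; for the
first $j$, bound these terms by $\beta b$ in total. Since
$\E\sum_j\TV(\pi_{j-1},\pi_j)\le R$, this costs at most $\beta b(2R+1)$ overall. Each
round $t\le T$ now contributes at most the expectation of
$2\beta z^p/B^p-\alpha z^q/12$, for a single random variable $z=\|a-a'\|_t$. Summing
over $j$ and using~\eqref{eq:err} and~\eqref{eq:pi} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\Lambda=\lfloor\log_2T\rfloor+1$ and $\eps=c_0(T\Lambda^3)^{-1/(2+\gamma)}$, for
a small constant $c_0$. Put $a=\eps^{1/q}$ and $\psi(z)=\sqrt{1+z^2}$. For
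$s\in\{\pm1\}$ define
\[
h_s(x)=|x|^q+5\eps\,\psi(x/a-s).
\]
We have $h_s(sa)\le6\eps$, while $h_s(x)\ge5\sqrt2\,\eps>7\eps$ whenever $sx\le0$.
The difference $D=h_1-h_{-1}$ satisfies $|D|\le10\eps$ and $|D'|\le10\eps/a$, so
\begin{equation}\label{eq:D}
(D(x)-D(y))^2\le200\,\eps^2|x-y|/a .
\end{equation}

We hide $s$ with the random walk of~\cite{DDKP}. Let $t^-$ be $t$ minus the largest
power of two dividing $t$. Set $N_0=0$ and $N_t=N_{t^-}+\zeta_t/(3\Lambda)$, with
independent standard Gaussians $\zeta_t$. Each $N_t$ has variance at most
$1/(9\Lambda)$, so $\max_t|N_t|\le1$ except with probability $T^{-2}$. Let $\bar N_t$
be $N_t$ clipped to $[-1,1]$. Draw $s$ uniformly and let
\[
F_t(x,y)=\tfrac1{22}\big(1+\bar N_t+h_s(x)+|x-y|^p\big).
\]
These functions take values in $[0,1]$. With $\|x\|_t=|x|/2$ they have movement
order $p$. They have curvature order $q$ because $|x|^q$ does.

It suffices to consider a deterministic learner. Her regret, multiplied by $22$, is
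\[
\sum_t\big(h_s(x_t)-\min h_s\big)+\sum_t|x_t-x_{t-1}|^p ,
\]
a sum of nonnegative terms. If her path length exceeds $S=T\eps^{1/p}$, the second
sum is at least $\eps T$ by Jensen's inequality. Let $A$ be the event that her path
length is at most $S$ and that $x_t>0$ on more than $T/2$ rounds. The displayed
quantity is at least $\eps T/2$ on $A^c$ if $s=1$, and on $A$ if $s=-1$. So it is
enough to show that $\Pr_1[A^c]+\Pr_{-1}[A]\ge1/4$.

Modify the learner so that she stays in place from the moment her next move would
take the path length above $S$. The event $A$ is determined by the observations of
the modified learner. Remove the clipping, which changes each probability by at
most $T^{-2}$. She then effectively observes $O_t=N_t+h_s(x_t)$. Given the past,
$O_t$ is Gaussian with variance $(3\Lambda)^{-2}$. Its mean is
$O_{t^-}-h_s(x_{t^-})+h_s(x_t)$ if $t^-\ge1$, and $h_s(x_t)$ for the $\Lambda$ rounds
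with $t^-=0$.

The intervals $(t^-,t]$ are distinct dyadic intervals, so each round lies in at most
$\Lambda$ of them. Thus $\sum_{t:\,t^-\ge1}|x_t-x_{t^-}|\le\Lambda S$. By the chain
rule and~\eqref{eq:D}, the KL divergence between the two laws of the observations is
at most
\[
\frac{9\Lambda^2}2\Big(\frac{200\,\eps^2\Lambda S}a+100\,\eps^2\Lambda\Big)
\le C\Lambda^3\big(\eps^{2+\gamma}T+\eps^2\big).
\]
This is at most $1/8$ for small $c_0$, and Pinsker's inequality bounds the total
variation distance by $1/4$. Hence
$\Pr_1[A^c]+\Pr_{-1}[A]\ge3/4-2T^{-2}\ge1/4$. The expected regret is
$\Omega(\eps T)$, and the same is true for some fixed realization of the losses.
\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:control}}

Take $\mathbf A=0$, $\mathbf B=(1,0)^\top$ and $w_t=w=(0,1)^\top$. Then
$z_t=(u_{t-1},1)$ for $t\ge2$. In the notation of Appendix~\ref{app:lower}, let
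\[
c_t(z,u)=1+\bar N_t+\tfrac12|u|^q+\tfrac12|z-w|^q+5\eps\,\psi(u/a-s)+|u-z^{(1)}|^p .
\]
Since $\eps/a^2\le1$, these costs are of type $(p,q)$ with constants independent of
$T$. For $|x|\le1$, the linear controller $u=xz^{(2)}$ belongs to the comparator
class and plays $x$ from round $2$ on.

The learner's total cost on rounds $1,\ldots,T$ is at least
$22\sum_{t<T}F_t(u_t,u_{t-1})$, with $F_t$ extended to $\R^2$ by the same formula.
The comparator's is at most $22\sum_{t<T}F_t(x,x)+O(1)$. After subtracting known
terms, the learner observes $\bar N_t+h_s(u_t)$. The argument of
Appendix~\ref{app:lower} never used that the learner's actions lie in $[-1,1]$, so it
applies to the first $T-1$ rounds and gives regret $\Omega(\eps T)-O(1)$. \qed

\section{Analysis of SMN}\label{app:smn}

We prove the three lemmas and then Theorem~\ref{thm:bco}. From~\eqref{eq:par} and
$n\ge C_0d^3L^4$,
\begin{equation}\label{eq:rel}
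r^2\kappa=4\eta,\qquad \rho\kappa=\eta\delta/4,\qquad \kappa\le\eta\le1/3,\qquad
\eta dL^2\le C_0^{-1/2}.
\end{equation}

\subsection{A Global Lower Bound on Convex Functions}

\begin{proof}[Proof of Lemma~\ref{lem:minorant}]
We first show that $\nabla^2\bar f$ is stable under small shifts. Let $\varphi_z$ be
the density of $N(z,\Sigma)$. For $\|e\|_M=1$, $0\le t\le\delta$ and $a=2\sqrt L$, we
claim that
\[
\varphi_{z+te}\le2\varphi_z+e^{-L}\varphi_{z+ae}.
\]
At a point $w$, let $s=\ip{M(w-z)}e$. Then
$\varphi_{z+te}/\varphi_z=\exp(ts-t^2/2)$. If this exceeds $2$, then
$s>(\ln2)/\delta>2\sqrt L$, and so $(a-t)s\ge3L$. In that case
$\exp(ts)\le\exp(-L)\exp(as-a^2/2)$, which proves the claim.

The distributional Hessian of $f$ is a measure with positive semidefinite values, and
$\nabla^2\bar f(z)$ is the integral of $\varphi_z$ against it. Combining the claim
with~\eqref{eq:hess}, we get, whenever $\|z-z'\|_M\le\delta$,
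\begin{align}
y^\top\nabla^2\bar f(z')y&\le2\,y^\top\nabla^2\bar f(z)y+e^{-L}G|y|\,\|y\|_M,
\label{eq:s1}\\
\tr(\Sigma\nabla^2\bar f(z'))&\le2\tr(\Sigma\nabla^2\bar f(z))+e^{-L}G\sqrt{\tr\Sigma}.
\label{eq:s2}
\end{align}

Now let $z=\mu+\lambda y$, so that $\|z-\mu\|_M\le\delta$, and let
$u(s)=\bar f(\mu+sy)$. Average the inequality
$f(x)\ge f(X')+\ip{\nabla f(X')}{x-X'}$ over $X'\sim N(z,\Sigma)$.
By~\eqref{eq:stein},
\begin{align*}
f(x)&\ge u(\lambda)+(1-\lambda)u'(\lambda)-\tr(\Sigma\nabla^2\bar f(z))\\
&=u(0)+u'(0)+\int_0^\lambda(1-s)u''(s)\,ds-\tr(\Sigma\nabla^2\bar f(z)).
\end{align*}
By~\eqref{eq:s1}, $u''(s)\ge\frac12y^\top Hy-\frac12e^{-L}G|y|\|y\|_M$ on
$[0,\lambda]$. Also $\int_0^\lambda(1-s)\,ds\in[\lambda/2,\lambda]$ and
$\lambda\|y\|_M\le1$. So the integral is at least
$\frac\lambda4y^\top Hy-e^{-L}G|y|$. Bounding the trace by~\eqref{eq:s2} completes
the proof.
\end{proof}

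\subsection{The Potential}

Throughout this subsection, let $S=Y(\xi\xi^\top-I)$. Line~(4) replaces $M$ by
$M^+=M^{1/2}(I+\kappa S)M^{1/2}$, and $M^+\succeq(1-\kappa Y)M$.

\begin{proof}[Proof of Lemma~\ref{lem:recoil}]
Assume that the first assertion holds at the start of a step. Then $M^+\succ0$. Since
$\|\hg\|_{M^{-1}}\le rY$, after line~(4) we have
\[
s\le(1-\kappa Y)^{-1/2}\big(\|\theta\|_{M^{-1}}+\eta rY\big)
\le\|\theta\|_{M^{-1}}+3\eta rY\le2r .
\]

Suppose that a recoil follows, and let $M,\theta,c$ now denote the values just before
it. Write $M^{-1/2}\theta=se$ with $|e|=1$, and let $z=M^{1/2}(x-c)$. The recoil
leaves $c$ unchanged and replaces $M$ by $M^{1/2}(I-P)M^{1/2}$, where
\[
P=\frac I{16d}+\frac{ee^\top}{16}.
\]
As $P\succeq0$ and $\tr P=1/8$, the new matrix is positive definite, and
$-\ln\det(I-P)\le2\tr P=1/4$. Moreover $z^\top Pz\ge|z||\ip ez|/(8\sqrt d)$ by the
AM--GM inequality. By concavity of the square root and $\rho=160\sqrt d\,r$, the
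change in $\Psi$ is at most
\[
-\frac{10r|z|}{\sqrt{r^2+|z|^2}}\,|\ip ez|+s\ip ez-\frac{s^2}2+\frac{r^2}4 .
\]
If $|z|\ge r/4$, the first fraction is at least $2r\ge s$, so the first two terms sum
to at most $0$. If $|z|<r/4$, they sum to at most $s^2/4$. In both cases the change
is at most $(r^2-s^2)/4\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By Lemma~\ref{lem:recoil} it suffices to consider line~(4). Let $y=x-\mu$ and
$v=\Sigma\theta$, so that $x-c=y+v$. Then
\[
\|v\|_M\le r,\qquad |v|\le r\sigma,\qquad |y|+\sqrt{\tr\Sigma}\le\sigma .
\]
We can rewrite~\eqref{eq:psi} as
\[
\Psi=\rho\sqrt Q-\ip\theta y-\tfrac12\|\theta\|^2_{M^{-1}}-r^2\ln\det M,\qquad
Q=r^2+\|y\|_M^2+2\ip\theta y+\|\theta\|_{M^{-1}}^2 .
\]
Here $Q=r^2+\|y+v\|_M^2$, so $\sqrt Q\ge\max\{r,\|y\|_M/2\}$. Let
$\omega=\rho\kappa/(2\sqrt Q)$, and let $\lambda$ be as in
Lemma~\ref{lem:minorant}. By~\eqref{eq:rel},
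\begin{equation}\label{eq:omega}
\omega\le\eta\lambda/4,\qquad \omega\le\eta/r .
\end{equation}

\paragraph{A pathwise bound.}
First change $M$ to $M^+$, keeping $\mu$ and $\theta$ fixed. Let $D$ be the resulting
change in $\|\theta\|^2_{M^{-1}}$, and let $e$ be a unit vector parallel to
$\Sigma^{1/2}\theta$. The identity
$(I+\kappa S)^{-1}=I-\kappa S+\kappa^2S(I+\kappa S)^{-1}S$ gives
\[
-\kappa\,v^\top\hH v\le D\le-\kappa\,v^\top\hH v+2\kappa^2r^2|Se|^2 .
\]
The quantity $Q$ changes by $\kappa\,y^\top\hH y+D$. By concavity, $\rho\sqrt Q$
changes by at most $\rho/(2\sqrt Q)$ times this amount. Finally,
$\ln\det(I+\kappa S)\ge\kappa\tr S-\kappa^2\|S\|_F^2$ and $\tr S=\tr(\Sigma\hH)$.

Next change $\mu$ and $\theta$. This leaves $c$ fixed, so by~\eqref{eq:psi} it changes
$\Psi$ by exactly $\eta\ip\hg y+\frac{\eta^2}2\|\hg\|^2_{(M^+)^{-1}}$. Altogether,
$\Delta\Psi\le\mathcal L(\hg,\hH)+\mathcal R$, where
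\begin{align*}
\mathcal L(g,H)&=\eta\ip gy+\omega\,y^\top Hy+\Big(\frac\kappa2-\omega\Big)v^\top Hv
-4\eta\tr(\Sigma H),\\
\mathcal R&=\eta^2Y^2|\xi|^2+\rho r\kappa^2|Se|^2+r^2\kappa^2\|S\|_F^2 .
\end{align*}
The map $\mathcal L$ is linear, and its coefficients are fixed before $\xi$ is drawn.
The remainder $\mathcal R$ does not depend on $x$.

\paragraph{The main term.}
Let $g=\nabla\bar f(\mu)$ and $H=\nabla^2\bar f(\mu)\succeq0$. Then
$0\le v^\top Hv\le r^2\tr(\Sigma H)$. By~\eqref{eq:rel}, \eqref{eq:omega} and
Lemma~\ref{lem:minorant},
\[
\mathcal L(g,H)\le\eta\Big(\ip gy+\frac\lambda4y^\top Hy-2\tr(\Sigma H)\Big)
\le\eta\big(f(x)-\E f(X)\big)+\eta G\sigma e^{-L}.
\]

\paragraph{The bias.}
Let $\chi=F-f$. Its gradient has norm at most $2G$ and vanishes almost everywhere on
$\{\chi=0\}$, so $\E|\nabla\chi(X)|^2\le4G^2\eps$. Suppose first that $\hg$ has no
truncation. By~\eqref{eq:stein}, the expectation of $(\hg,\hH)$ is then
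$(g,H)+(\nabla\bar\chi(\mu),\nabla^2\bar\chi(\mu))$. By~\eqref{eq:hess},
\eqref{eq:omega} and $\lambda\|y\|_M\le1$, the second pair contributes to
$\mathcal L$ at most
\[
2G\sqrt\eps\,\Big(\eta|y|+\omega|y|\|y\|_M+\Big(\frac\kappa2+\omega\Big)r^2\sigma
+4\eta\sqrt{\tr\Sigma}\Big)\le C\eta rG\sigma\sqrt\eps .
\]

The truncation removes the term $\E[F(X)\one{|\xi|>r}\ip{M^{1/2}y}\xi]$ from
$\E\ip\hg y$. For $y\ne0$, let $\xi_1$ be the component of $\xi$ along $M^{1/2}y$.
Reversing its sign preserves $|\xi|$ and moves $X$ by $2|\xi_1||y|/\|y\|_M$. By
symmetry, the removed term is therefore at most
$G|y|\,\E[\xi_1^2\one{|\xi|>r}]\le G\sigma e^{-L}$ in absolute value.

\paragraph{The remainder.}
We have $\|S\|_F^2\le Y^2(|\xi|^4+d)$ and $|Se|^2\le Y^2(\ip e\xi^2|\xi|^2+1)$. Also
$r^2\kappa^2\le\eta^2/d$ and $\rho r\kappa^2\le\eta^2/\sqrt d$. Hence
\[
\mathcal R\le C\eta^2Y^2Z,\qquad Z=d+|\xi|^4/d+\ip e\xi^4 .
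\]
Now $\E Z\le Cd$. By Gaussian tail bounds, $\E[Z\one{Z>CdL^2}]\le de^{-L}$ for a large
enough $C$. As $Y\in[0,1]$, it follows that
$\E\mathcal R\le C\eta^2d\min\{1,L^2\E Y+e^{-L}\}$. Adding the three contributions
proves the lemma.
\end{proof}

\subsection{Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:bco}]
For $u\in K$, convexity gives $\ell_k((1-2/n)u)\le\ell_k(u)+2/n$. So it suffices to
bound the regret against a fixed $x\in K_2$. Let $\tau$ be the total number of steps.
Then $\E\tau=n^{11}$, which gives the running time. At a given step, define
\[
h(z)=\frac{\dist(z,K_2)}{L\sigma},\qquad \bar h=\E[h(X)\mid\text{past}]\le1 .
\]

\paragraph{Virtual steps.}
Apply Lemma~\ref{lem:step} with $f=h$, $F=\min\{1,h\}$ and $G=1/(L\sigma)$. We have
$h(x)=0$ and $\E Y\le\bar h$. By Gaussian concentration,
$\eps\le\Pr[|X-\mu|>L\sqrt{\tr\Sigma}]\le e^{-2L}$. The last inequality
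in~\eqref{eq:rel} then gives
\begin{equation}\label{eq:virt}
\E\Delta\Psi\le-\tfrac12\eta\bar h+\eta n^4e^{-L}.
\end{equation}

\paragraph{Real steps.}
Suppose that the step plays round $k$. We claim that
\begin{equation}\label{eq:real}
\E\big[\Delta\Psi+\eta(\ell_k(x_k)-\ell_k(x))\big]
\le C\eta^2d+\eta n^4\big(\sqrt{\bar h}+e^{-L}\big).
\end{equation}
If $\sigma>10$, then $\Delta\Psi=0$. Moreover
$\E|X|\ge\max\{|\mu|,\frac12\sqrt{\tr\Sigma}\}\ge(\sigma-1)/3$, so
$\E\dist(X,K_2)\ge\E|X|-1\ge\sigma/5$. Thus $\bar h\ge1/(5L)$, and~\eqref{eq:real}
holds because the losses lie in $[0,1]$.

Now suppose that $\sigma\le10$, and let $G=nd^2\le n^2$. We have
$K_1+\mathbb B/G\subseteq K$ and $K_2+\mathbb B/G\subseteq K_1$. By the first
inclusion, $\ell_k$ is $G$-Lipschitz on $K_1$. Let
\[
f(z)=\min_{w\in K_1}\big(\ell_k(w)+G|z-w|\big),
\]
and let $F$ be the composition of $\ell_k$ with the projection onto $K_1$. Both
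functions are $G$-Lipschitz and equal $\ell_k$ on $K_1$, and $f$ is convex. The second
inclusion and Markov's inequality give $\eps\le G\,\E\dist(X,K_2)\le10GL\bar h$. Also
$\E\ell_k(x_k)=\E F(X)\le\E f(X)+10GL\bar h$. Since $rG^{3/2}\sqrt L\le Cn^{7/2}L$ and
$n$ is large, Lemma~\ref{lem:step} yields~\eqref{eq:real}.

\paragraph{Combining the two.}
Average~\eqref{eq:virt} and~\eqref{eq:real} over the type of the step. Using
$n^4\sqrt{\bar h}\le1/n+n^9\bar h$ and $e^{-L}=n^{-15}$, we obtain
\begin{equation}\label{eq:both}
\E\big[\Delta\Psi+\eta\one{\text{real}}(\ell_k(x_k)-\ell_k(x))\ \big|\ \text{past}\big]
+\tfrac14\eta\bar h\le Cn^{-10}\eta^2d .
\end{equation}

\paragraph{The range of the potential.}
Initially $\Psi\le2\rho r\le Cd^{3/2}L$. At the end of every step
$\|\theta\|_{M^{-1}}\le r\le\rho$, so
\[
\Psi\ge-r^2\ln\det M\ge-2dr^2\ln\sqrt{\tr M}.
\]
In every step, $\E[Y\mid X]$ is an $n^2$-Lipschitz function of $X$. So
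$\E\tr\hH\le n^2\sqrt{\tr M}$ by~\eqref{eq:hess}. A recoil only decreases $M$. By
concavity, $\sqrt{\tr M}$ therefore grows by at most $n^2$ per step in conditional
expectation. After $\min\{\tau,j\}$ steps, for any $j$, we thus have
$\E\sqrt{\tr M}\le\sqrt d+n^{13}\le e^L$. The negative part of $\Psi$ is then
integrable, and by Jensen's inequality $\E\Psi\ge-2dr^2L\ge-Cd^2L^2$.

Sum~\eqref{eq:both} over the first $\min\{\tau,j\}$ steps and let $j\to\infty$. By
bounded and monotone convergence,
\begin{equation}\label{eq:final}
\E\sum_{k=1}^n\big(\ell_k(x_k)-\ell_k(x)\big)+\frac14\,\E\sum_{\text{steps}}\bar h
\le\frac{Cd^2L^2}\eta+C\eta dn\le Cd^{3/2}\sqrt n\,L^2 .
\end{equation}
This is the regret bound.

\paragraph{The drift.}
The first sum in~\eqref{eq:final} is at least $-n$, and the right side is at most
$Cn$. Hence $\E\sum_{\text{steps}}Y\le n+\E\sum_{\text{steps}}\bar h\le Cn$.

The KL divergence from the Gaussian before line~(4) to the one after it is
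\[
\tfrac12\big(\kappa\tr S-\ln\det(I+\kappa S)+\eta^2\|\hg\|^2_{(M^+)^{-1}}\big)
\le\kappa^2\|S\|_F^2+\eta^2r^2Y^2 .
\]
By Pinsker's inequality, their total variation distance is at most
$\kappa Y(|\xi|^2+d)+\eta rY$. Splitting according to whether $|\xi|\le r$, its
conditional expectation is at most $C\eta r\,\E Y+e^{-L}$. By
Lemma~\ref{lem:recoil} there are at most $3\eta\sum Y$ recoils, and each moves the
Gaussian by at most $1$ in total variation. Let $V_k$ be the sum of these distances
over the steps after round $k-1$, up to and including round $k$. Then
$\E\sum_kV_k\le C\eta rn\le Cd\sqrt{nL}$.

Let $\nu_k'$ be the Gaussian held just after round $k-1$, pushed forward by the
projection onto $K_1$. Then $\TV(\nu'_k,\nu'_{k+1})\le V_k$. The law $\nu_k$ is the
conditional expectation of the projected Gaussian used on round $k$. By convexity,
$\E\TV(\nu_k,\nu_k')\le\E V_k$. The triangle inequality now bounds the drift by
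$3\,\E\sum_kV_k=O(d\sqrt{n\log n})$.
\end{proof}

\end{document}
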